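# Priority Lists and the Consistency of Causation Across Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexamples to the Halpern–Pearl (HP) definition of causality can often be repaired by adding variables that describe a mechanism. Such repairs are made one context at a time, although a mechanism is meant to be the same in every context. This paper determines when a single repair serves many contexts. A table of desired causal verdicts can be obtained by adding context-independent mechanisms if and only if it is explained by a priority list of sufficient conditions. Consequently, preemption cannot be cyclic, and there is a rock-throwing story with two contexts, each easy to repair, that no number of added variables repairs together. The criterion is the same for the original and the updated HP definitions, but the cost differs. With the updated definition, two added variables always suffice, and one may not. With the original definition, the worst case for $n$ binary inputs is $\Theta(n)$ variables, and preemption among $n$ throwers takes exactly $\lceil\log_2 n\rceil$.

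## 1 Introduction

What the HP definition counts as a cause depends on which variables are in the model. Halpern (2016) turns this into a defense of the definition. He takes several examples where it gives the wrong answer and adds variables describing how the outcome comes about, without disturbing the relations among the old variables. The wrong answers go away. He also proves that added variables can do the work of the clause AC2(b), which replaced the weaker AC2(b′) of the original definition.

Each of these results concerns one context. But a model of a circuit or a voting procedure is built before we know how the switches will be set or the votes cast. So it is natural to ask: *if we can get the verdicts we want in each context separately, can we get them all from one model?*

I show that we cannot always do so, and I characterize when we can. Think of a list of conditions, each sufficient for an outcome, in order of priority. In each context, give credit to the first condition that applies. Theorem 4.1 says that every model conceals such a list, in the sense that the variables of the credited condition are always causes. It also says that this is the only constraint on what can be achieved by adding variables.

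The theorem holds with either AC2(b) or AC2(b′). It follows that AC2(b) can be eliminated for all contexts and all single-variable candidate causes at once. Halpern's construction treats one context and one candidate, and it may add a variable for every witness; he notes that he has no nontrivial bound on their number. I give a bound that is linear for binary models, and show that realizing verdicts with AC2(b′) can require linearly many variables. With AC2(b), two are enough.

The constructions build on two earlier devices. One is Halpern and Pearl's (2005) pair of variables recording whose rock hit the bottle. The other is Halpern's (2016, Section 6) use of a new variable whose non-actual value turns an old variable into a cause. Connections between causes and sufficient sets in a given context are well studied (Halpern 2008; Beckers 2021). Caltais, Lopuhaä-Zwakenberg, and Stoelinga (2026) relate the causes in a given fault tree to its minimal cut sets, and observe that equivalent trees can have different causes. The lists used here generalize Rivest's (1987) decision lists, and the theorem resembles the rationalizability results of revealed preference theory (Richter 1966). I know of no earlier characterization of the HP verdicts that are jointly attainable across contexts.

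Section 2 recalls the definitions, and Section 3 gives three examples. Section 4 proves the characterization, and Section 5 counts variables. Section 6 considers normality and Halpern's modified definition, and Section 7 concludes.

## 2 Review

### 2.1 Causal models

A causal model has exogenous variables, whose setting is called a *context*, and finitely many endogenous variables. Each endogenous variable $V$ has an equation and a finite range $\mathcal R(V)$ with at least two values. Models are recursive: the endogenous variables can be ordered so that each equation uses only the context and earlier variables.

An *intervention* replaces the equations of some variables by constants. The *actual* value of a variable in a context is its value when there is no intervention. To *freeze* a variable is to set it to its actual value.

Call a model *uniform* if its endogenous variables are divided into *inputs*, whose equations use only the context, and *internal* variables, whose equations do not use the context. This says that the mechanisms are the same in all contexts. Any model with finitely many contexts can be put in this form by adding endogenous copies of the exogenous variables (see Beckers 2021, Section 4.1). In a uniform model, I identify contexts with settings of the inputs.

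### 2.2 The definitions of causality

Suppose that $\vec X=\vec x$ and the event $\varphi$ hold in context $u$. A *witness* for $\vec X=\vec x$ is a triple $(\vec W,\vec w,\vec x')$, with $\vec W$ disjoint from $\vec X$, that satisfies two conditions.

- **AC2(a).** $\varphi$ is false under the intervention $\vec X\gets\vec x',\vec W\gets\vec w$.
- **AC2(b).** $\varphi$ is true under every intervention that sets $\vec X$ to $\vec x$, sets some subset of $\vec W$ according to $\vec w$, and freezes some set of variables outside $\vec W$.

The conjunction $\vec X=\vec x$ is a *cause* of $\varphi$ if it has a witness and no strict subconjunction does. This is the updated definition (Halpern and Pearl 2005). The original definition (Halpern and Pearl 2001) uses **AC2(b′)**, which considers only those interventions in AC2(b) that set all of $\vec W$. With AC2(b′), causes are single conjuncts (Eiter and Lukasiewicz 2002).

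I call the result of the intervention in AC2(a) the *witness world*, and I call the interventions in AC2(b) or AC2(b′) *tests*. I say that a variable is a cause if its taking its actual value is a cause. A variable that is a cause using AC2(b) is also a cause using AC2(b′).

If $\varphi$ is $Y=y$, then $Y\notin\vec W$, and tests that freeze $Y$ always pass. I ignore such tests.

### 2.3 Conservative extensions

A model $M'$ is a *conservative extension* of $M$ if it adds endogenous variables and, in every context, every intervention on the old variables gives the old variables the same values in both models. (This is Halpern's Definition 4.2, in the equivalent form given by his Lemma 4.3.) The old variables keep their ranges.

A *uniform extension* of a uniform model is a conservative extension that is uniform and has the same inputs. The mechanism variables that Halpern adds to the examples of Spohn, Weslake, and Glymour et al. all give uniform extensions.

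## 3 The Examples

Call a uniform model *flat* if its only internal variable is the outcome. A *rule* is a conjunction of constraints on individual inputs that suffices to determine the outcome. For flat models, Theorem 4.1 reads as follows.

> Prescribe a set of inputs for each of some contexts. Some uniform extension makes exactly these inputs causes of the outcome iff there is a list of rules such that, in each of these contexts, some rule applies and the first one that applies constrains only prescribed inputs.

### 3.1 Who throws first

Suzy and Billy throw rocks at a bottle, which shatters if either throws: $BS=ST\lor BT$. A third input $F$ says who is faster, with $F=0$ for Suzy and $F=1$ for Billy. Let $u_0$ and $u_1$ be the corresponding contexts in which both throw. We might want $ST$ to be the only input that is a cause in $u_0$, and $BT$ the only one in $u_1$. After all, who is faster never matters to whether the bottle shatters.

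Either demand can be met alone, using a list with one rule. To meet both, the first applicable rule would have to be $ST=1$ in $u_0$ and $BT=1$ in $u_1$. But both rules apply in both contexts, so each would have to precede the other. Thus, *in every uniform model that acquits the slower thrower in both contexts, $F$ is a cause of the shattering in at least one of them.*

Halpern (2015, footnote 3) remarks that the context may be allowed to determine who hits first. The example shows that it matters whether the context does so through an endogenous variable.

### 3.2 Throwing in a circle

Now let there be $n$ throwers, with $Y=X_1\lor\dots\lor X_n$. Say that $i$ *preempts* $j$ if, when only $i$ and $j$ throw, $X_i$ is the only input that is a cause of $Y=1$. This requires the rule $X_i=1$ to be in the list and to precede any occurrence of $X_j=1$. Hence *a set of preemption claims can hold in a single uniform extension iff it has no directed cycle.*

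In particular, no uniform model has three throwers who preempt each other as in rock–paper–scissors. A cycle of length $k$ gives $k$ contexts that cannot be handled together, although any $k-1$ of them can.

### 3.3 Livengood's voters

Livengood (2013) observes that, in the flat model of a three-candidate plurality election with tally 17–2–0, the two losing votes count as causes of the result. Halpern (2016) deals with this by making votes exogenous or by appealing to normality.

Added variables also work, and they do so for all elections won by an absolute majority at once. List the rules "everyone in $T$ votes for $c$," for every candidate $c$ and absolute majority $T$, in order of decreasing $|T|$. The first applicable rule mentions exactly the winner's supporters. So one uniform extension makes them the only voters who are causes in each such election.

## 4 Is There One Model for All Contexts?

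### 4.1 Priority lists

Fix a uniform model $M$ with endogenous variables $V_1,\dots,V_n,Y$, in causal order with the inputs first. The *outcome* $Y$ is internal, and $y_u$ denotes its actual value in context $u$.

A *table* consists of a nonempty set $C$ of contexts and a set $S(u)\subseteq\{V_1,\dots,V_n\}$ for each $u\in C$. An extension *realizes* the table if, for each $u\in C$, the causes of $Y=y_u$ that mention only $V_1,\dots,V_n$ are exactly the single variables in $S(u)$.

A *box* $B$ gives a nonempty set $B_i\subseteq\mathcal R(V_i)$ for each $i$. Its *support* is the set of $V_i$ with $B_i\neq\mathcal R(V_i)$.

- A context *matches* $B$ if each input $V_i$ has its actual value in $B_i$. It *lies in* $B$ if every $V_i$ does.
- An intervention is *within* $B$ if it only sets variables $V_i$ to values in $B_i$.
- $B$ is *sufficient* for an event if the event holds in every context matching $B$, under every intervention within $B$.

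A list $B^1,\dots,B^m$ of boxes *explains* the table if

1. each $B^r$ is sufficient for some outcome $Y=y^r$; and
2. each $u\in C$ matches some box, and if $B^t$ is the first such box, then $u$ lies in $B^t$ and the support of $B^t$ is contained in $S(u)$.

In a flat model, matching and lying in coincide, and sufficient boxes are the rules of Section 3.

**Theorem 4.1:** *The following are equivalent.*

- *(a) Some list explains the table.*
- *(b) Some uniform extension realizes the table using AC2(b).*
- *(c) Some uniform extension realizes the table using AC2(b′).*
- *(d) Some uniform extension with at most $n+4\lceil\log_2(|C|+1)\rceil+4$ new variables realizes the table under both definitions.*
- *(e) In some uniform extension, for all $u\in C$, no $V_i\notin S(u)$ is a cause of $Y=y_u$ using AC2(b).*

Clearly (d) implies (b) and (c), and each of these implies (e). I prove that (e) implies (a), and then that (a) implies (d).

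### 4.2 From a model to a list

In the next lemma, boxes have a component for every endogenous variable of the model.

**Lemma 4.2:** *Let $D$ be a nonempty set of contexts of a uniform model, in all of which $\varphi$ holds. There is a box $B$, sufficient for $\varphi$ and matched by some context in $D$, with the following property. Every $u\in D$ that matches $B$ lies in $B$, and every variable in the support of $B$ is a cause of $\varphi$ in $u$ using AC2(b).*

**Proof:** Let $Z_1,\dots,Z_N$ be the variables in causal order. Consider families $B=(B_1,\dots,B_N)$ of possibly empty sets of values. Say that $u$ *tolerates* $B$ if $\varphi$ holds in $u$ under every intervention within $B$. Every $u\in D$ tolerates the family of empty sets. Among the families tolerated by at least one context in $D$, choose $B$ to maximize
$$(|B_N|,|B_{N-1}|,\dots,|B_1|)$$
lexicographically.

Suppose that $u\in D$ tolerates $B$, and let $z_j$ be the actual value of $Z_j$ in $u$. If no earlier variable is set, then setting $Z_j$ to $z_j$ changes nothing. So $u$ also tolerates
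$$(\emptyset,\dots,\emptyset,\;B_j\cup\{z_j\},\;B_{j+1},\dots,B_N).$$
Maximality gives $z_j\in B_j$. Thus $B$ is a box, and $u$ lies in it.

Now let $u'$ be any context matching $B$. By uniformity, an intervention within $B$ in $u'$ can be reproduced in $u$ by also setting the remaining inputs to their values in $u'$. The enlarged intervention is still within $B$. So $u'$ tolerates $B$. It follows that $B$ is sufficient for $\varphi$, and that every context in $D$ matching $B$ lies in $B$.

Finally, let $u\in D$ match $B$, and let $z'\in\mathcal R(Z_j)\setminus B_j$. By maximality, $u$ does not tolerate the family obtained by adding $z'$ to $B_j$. So there is an intervention $\vec W\gets\vec w$ within $B$, with $Z_j\notin\vec W$, that falsifies $\varphi$ when combined with $Z_j\gets z'$. This is AC2(a). Since $u$ lies in $B$, every test for $(\vec W,\vec w,z')$ is within $B$, so AC2(b) holds. ∎

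Assume (e), and start with $D=C$. Choose a value $y$ that is the outcome in some context of $D$. Apply the lemma, in the extension, to $Y=y$ and the contexts of $D$ with that outcome. Restrict the resulting box to $V_1,\dots,V_n$.

By conservativity, the restricted box is sufficient for $Y=y$ in $M$. Every $u\in D$ that matches it has outcome $y$, and hence lies in it. By (e), its support is contained in $S(u)$ for each such $u$. Append the box to the list, delete these contexts from $D$, and repeat until $D$ is empty. This proves (a).

### 4.3 From a list to a model

Let $B^1,\dots,B^m$ explain the table. By deleting boxes that are not first for any context in $C$, we may assume that $m\le|C|$.

A *state* is a setting $s$ of $V_1,\dots,V_n$. Write $s_u$ for the actual state in $u$, and $F_Y(s)$ for the value that the equation for $Y$ in $M$ gives in $s$. Position $i$ of $s$ is *regular* for a box $B$ if $s_i\in B_i$, or if $V_i$ is internal and $s_i$ is the value its equation gives from $s_1,\dots,s_{i-1}$. Let $E(B)$ be the set of states in which every position is regular. The following facts are immediate from the definitions.

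- **(E1)** $E(B)$ consists of the states obtained from a context matching $B$ by an intervention within $B$. So if $B$ is sufficient for $Y=y$, then $F_Y=y$ on $E(B)$.
- **(E2)** $s_u\in E(B)$ iff $u$ matches $B$.
- **(E3)** If $u$ lies in $B$, and $s\in E(B)$ agrees with $s_u$ before position $i$, then $s_i\in B_i$.

For $u\in C$, let $Q^u$ be the box that confines each variable in $S(u)$ to its actual value in $u$ and leaves the other variables unconstrained. Fix a map $\sigma$ from $\mathcal R(Y)$ to itself with no fixed point. The extension has three parts.

**The record.** Add variables $T_1,\dots,T_n$, where $T_i$ ranges over settings of $V_1,\dots,V_i$ and has the equation $T_i=(T_{i-1},V_i)$. Here $T_0$ is the empty tuple. Each internal $V_i$ now applies its old equation to $T_{i-1}$.

**The circuit.** Let $e_r$ be the statement "$T_n\in E(B^r)$." If $y^r\ne y^j$, then no context matches both $B^r$ and $B^j$, so $B^r_i\cap B^j_i=\emptyset$ for some input $V_i$. Choose such an $i$, and let $d_{r,j}$ be the statement "entry $i$ of $T_n$ is in $B^j_i$." For each $r\le m$ and each value $y$ of $Y$, define
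$$
\begin{aligned}
\Phi_r&=\neg\Big(\bigvee_{j:\,y^j\ne y^r}(d_{r,j}\land e_j)\ \lor\ \neg e_r\Big),\\
\Phi^*_y&=\neg\Big(\bigvee_{j:\,y^j\ne y}e_j\ \lor\ [F_Y(T_n)\ne y]\Big),\\
\Psi_y&=\bigvee_{r:\,y^r=y}\Phi_r\ \lor\ \Phi^*_y .
\end{aligned}
$$
Indices run in increasing order, long disjunctions are bracketed as balanced binary trees, and $\alpha\land\beta$ abbreviates $\neg(\neg\alpha\lor\neg\beta)$. By (E1), $\Phi_r$ is equivalent to $e_r$, and $\Psi_y$ is equivalent to $F_Y(T_n)=y$. The redundancy matters only under interventions.

Implement each disjunction as a rock-throwing contest in which the left disjunct hits first. That is, give each occurrence $\nu=\alpha\lor\beta$ two bits, with
$$
a_\nu=\mathrm{val}(\alpha),\qquad b_\nu=\mathrm{val}(\beta)\land\neg a_\nu,\qquad \mathrm{val}(\nu)=a_\nu\lor b_\nu .
$$
Here val gives each basic statement about $T_n$ its truth value, and $\mathrm{val}(\neg\alpha)=1-\mathrm{val}(\alpha)$.

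The *height* of $\nu$ is its nesting depth of disjunctions, which is at most $2\lceil\log_2(m+1)\rceil+1$. For each height $h$, collect all bits $a_\nu$ of that height into one vector-valued variable $a^h$, and all bits $b_\nu$ into one variable $b^h$.

**The probe.** Add a variable $P$ with range $\{0\}\cup C$ and equation $P=0$. Add a variable $O$ ranging over the states and two further values, 0 and 1. If $P=0$, then $O=T_n$. If $P=v\in C$, then $O$ is the truth value of "$T_n\in E(Q^v)$."

The new equation for $Y$ is as follows.

- If $P=0$, then $Y$ is the first value $y$, in some fixed order, with $\mathrm{val}(\Psi_y)=1$. If there is none, $Y$ takes the last value.
- If $P=v\in C$, then $Y=y_v$ if $O\in\{1,s_v\}$, and $Y=\sigma(y_v)$ if $O=0$. If $O$ is any other state, $Y=\sigma(F_Y(O))$.

When no new variable is set, the record is accurate, $P=0$, and $Y=F_Y(T_n)$. So this is a uniform extension, and the number of new variables is within the bound in (d).

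Fix $u\in C$, and let $B^t$ be the first box that it matches.

*Each $V_i\in S(u)$ is a cause under both definitions.* Use the contingency $P\gets u$. If $V_i$ is changed, then $T_n\notin E(Q^u)$ by (E3), so $Y\ne y_u$. In every test the record has its actual value. If $P$ is not set, everything is actual. If $P$ is set to $u$, then $O\in\{1,s_u\}$. Either way $Y=y_u$.

It remains to show that no set $\vec X$ of variables $V_i$ outside $S(u)$ has a witness, even using AC2(b′). Suppose that $(\vec W,\vec w,\vec x')$ passes all the tests of AC2(b′). I show that $Y=y_u$ in the witness world.

Call a statement or formula *firm* if the following implication holds: if it has its actual value in every test, then it has its actual value in the witness world. The value of a formula here means its val. Negation preserves firmness.

**Lemma 4.3:** *The statements "$T_n\in E(B^t)$" and "$T_n\in E(Q^u)$" are firm. So is any statement about entry $i$ of $T_n$, if $V_i$ is an input in $S(u)$.*

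**Proof:** Let $j$ be the largest index with $T_j\in\vec W$, or 0 if there is none. Let $\tau$ be the value of $T_n$ in the test that freezes nothing, and let $\tau'$ be its value in the witness world. They agree in their first $j$ entries, and each later entry is the value of the corresponding $V_i$. An input outside $\vec X$ has the same value in both worlds. This proves the second claim.

Let $B$ be $B^t$ or $Q^u$, and suppose that $T_n\in E(B)$ in every test. We check that each position $i$ of $\tau'$ is regular for $B$.

- If $i\le j$, or if $i=j+1$ and $V_i\in\vec W$, then $\tau$ and $\tau'$ agree through position $i$.
- If $i>j$ and $V_i\in\vec X$, then $B_i=\mathcal R(V_i)$.
- If $i>j$ and $V_i\notin\vec X\cup\vec W$, then $V_i$ is an input with its actual value, or it follows its equation applied to the preceding entries.
- If $i>j+1$ and $V_i\in\vec W$, consider the test that freezes $T_{i-1}$. By (E3), the value that $\vec w$ assigns to $V_i$ is in $B_i$.

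So $\tau'\in E(B)$. ∎

**Lemma 4.4:** *A disjunction is firm if its first actually true disjunct is firm. It is also firm if all its disjuncts are actually false and firm.*

**Proof:** By induction on the bracketing, it suffices to treat $\nu=\alpha\lor\beta$, of height $h$. Suppose that $\mathrm{val}(\nu)$ has its actual value in every test. Note that freezing or unfreezing $a^h$ and $b^h$ does not affect $\mathrm{val}(\alpha)$ or $\mathrm{val}(\beta)$.

First suppose that $\nu$ is actually true. Then exactly one of $a_\nu$ and $b_\nu$ is actually 1, namely the bit of the first true disjunct $\gamma$. If $\vec w$ sets either bit to 1, we are done. Otherwise, the other bit is set to 0 by $\vec w$ or can be frozen at 0. So the bit of $\gamma$ is not set by $\vec w$, for otherwise some test would make $\mathrm{val}(\nu)=0$.

Any test can therefore be modified so that the other bit is 0 and the bit of $\gamma$ follows its equation. Hence $\mathrm{val}(\gamma)=1$ in every test and, by firmness, in the witness world. If $\gamma=\alpha$, then $a_\nu=1$ there. If $\gamma=\beta$, then $a_\nu=1$ or $b_\nu=1$ there.

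Now suppose that $\nu$ is actually false. Both bits are 0 in every test, so $\vec w$ sets neither to 1. If $a^h\notin\vec W$, then unfreezing it shows that $\mathrm{val}(\alpha)=0$ in every test. So $a_\nu=0$ in the witness world. If $b^h\notin\vec W$, then unfreezing it shows, since $a_\nu=0$, that $\mathrm{val}(\beta)=0$ in every test. So $b_\nu=0$ in the witness world. ∎

Next I show that every $\Psi_y$ is firm. By Lemma 4.3, $e_t$ is firm. So are all the statements $d_{t,j}$ and $d_{r,t}$, because they concern inputs in the support of $B^t$. By (E2), $e_j$ is actually false for $j<t$. Now apply Lemma 4.4.

- Let $y=y_u$. The first true disjunct of $\Psi_y$ is $\Phi_t$, and all disjuncts inside $\Phi_t$ are false. The disjunct $\neg e_t$ is firm. Each $d_{t,j}\land e_j$ is firm because $\neg d_{t,j}$ is true and firm. So $\Phi_t$ and $\Psi_y$ are firm.
- Let $y\neq y_u$. All disjuncts of $\Psi_y$ are false. Inside each $\Phi_r$, the first true disjunct is $d_{r,t}\land e_t$, which is firm because both conjuncts are true and firm. Inside $\Phi^*_y$, the first true disjunct is $e_t$. So $\Psi_y$ is firm.

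If $P\notin\vec W$, or if $\vec w$ sets $P$ to 0, then $P=0$ in all tests and in the witness world. In that case, $Y=y_u$ says exactly that certain of the $\Psi_y$ have their actual values. This holds in every test, so it holds in the witness world.

Suppose instead that $\vec w$ sets $P$ to $v\in C$. If $O\in\vec W$, then $Y$ has the same value in the witness world as in the tests. If not, the test that freezes $O$ at $s_u$ forces $v=u$. The tests that leave $O$ unfrozen then show that $T_n\in E(Q^u)$ in every test. By Lemma 4.3, $O=1$ in the witness world, so $Y=y_u$ there.

This completes the proof of Theorem 4.1. ∎

### 4.4 Discussion

Take the table of all single-variable AC2(b) verdicts of $M$ itself. It satisfies (e), so we get a simultaneous version of Halpern's (2016) Theorem 4.4.

**Corollary 4.5:** *There is a uniform extension $M'$ of $M$ such that, for all $u$ and $i$, $V_i$ is a cause of $Y=y_u$ in $(M',u)$ using AC2(b′) iff it is one in $(M,u)$ using AC2(b). If the inputs are binary, $5n+8$ new variables suffice.*

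For flat models there is no need to search for a list. The table determines the only list that we need to check.

**Proposition 4.6:** *From a table for a flat model, without looking at the equation for $Y$, we can compute in polynomial time a list of boxes such that the table is realizable iff $F_Y$ is constant on each box.*

**Proof:** For $D\subseteq C$, call a box *closed* if its support is contained in $S(v)$ for every $v\in D$ that it contains. Nonempty intersections of closed boxes are closed, so each $u\in D$ is in a least closed box $H_D(u)$. To compute it, start with the box containing only $u$. Whenever the box contains some $v\in D$, drop all constraints on variables outside $S(v)$.

Now proceed greedily, as in Rivest's (1987) learning algorithm. Start with $D=C$. Choose $H$ minimal under inclusion among the boxes $H_D(u)$. Append it to the list, delete its contexts from $D$, and repeat. If $F_Y$ is constant on each chosen box, the list explains the table.

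Conversely, suppose that some list explains the table, and consider a step at which $H$ is chosen. Let $B$ be the first box of the explaining list that contains a context $v\in D\cap H$. It is the first box for every context in $D\cap H\cap B$, so $B\cap H$ is closed. Thus $H_D(v)\subseteq B\cap H$. Minimality gives $H\subseteq B$, so $F_Y$ is constant on $H$. ∎

## 5 How Many Variables Do We Need?

Theorem 4.1 shows that the two definitions realize the same tables. They do not do so equally cheaply. In this section, the ranges of new variables are finite but otherwise unrestricted.

The *$n$-thrower table* is the following table for the flat model $Y=X_1\lor\dots\lor X_n$: whenever someone throws, the only input that is a cause is the thrower with the least index.

### 5.1 Using AC2(b)

**Theorem 5.1:** *Every realizable table can be realized using AC2(b) with two new variables. The 3-thrower table cannot be realized with fewer.*

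**Proof:** Take an explaining list, and let $E_r=E(B^r)$ for $r\le m$. Continue the sequence with the sets $F_Y^{-1}(y)$, so that it covers all states. Let $\rho(s)$ be the least $r$ with $s\in E_r$. For a state $k$, put $E[k]=E_{\rho(k)}$ and $y(k)=F_Y(k)$. For $v\in C$, put $E[v]=E(Q^v)$ and $y(v)=y_v$. Contexts and states are regarded as distinct objects, even in a flat model.

Keep the equations for $V_1,\dots,V_n$, and write $s$ for their current state. Add a variable $K$ ranging over the states and the contexts in $C$, with equation $K=s$. Add a variable $L$ ranging over pairs, with equation $L=(K,[s\in E[K]])$. If $K=k$ and $L=(k',b)$, define $Y$ as follows.

1. If $k'\in C$, then $Y=y(k)$ if $b=1$, and $Y=\sigma(y(k))$ otherwise.
2. If $k\in C$ and $k'$ is a state, then $Y=y(k')$ if $k'=s_k$, and $Y=\sigma(y(k'))$ otherwise.
3. If both are states, then $Y=y(k)$, except that $Y=\sigma(y(k))$ when $y(k')=y(k)$ and either $b=0$ or $\rho(k')<\rho(k)$.

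When $L$ is not set, $Y=y(K)$ if $s\in E[K]$, and $Y=\sigma(y(K))$ otherwise. In particular, this is a uniform extension.

Fix $u\in C$ with first box $B^t$, so that $\rho(s_u)=t$. The actual values are $K=s_u$ and $L=(s_u,1)$. Each variable in $S(u)$ is a cause, with contingency $K\gets u$. Indeed, AC2(a) follows from (E3). In the tests we have $s=s_u$, and $Y=y_u$ whether or not $K$ is set and whether or not $L$ is frozen.

Now let $\vec X$ be a set of variables $V_i$ outside $S(u)$, and suppose that $(\vec W,\vec w,\vec x')$ passes all the tests of AC2(b). Let $s'$ be the state in the witness world. I use the following observation.

(∗) *Let $k$ be $u$ or a state with $\rho(k)=t$. If tests may hold $K$ at $k$, then $s'\in E[k]$.*

To see this, let $B$ be $Q^u$ or $B^t$, respectively. For each $V_i\in\vec W$, consider the test that sets only $\vec X$, $K$, and $V_i$. Its state must be in $E(B)$, so by (E3) the value assigned to $V_i$ is in $B_i$. Since $B$ does not constrain $\vec X$, (E1) gives (∗).

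In each of the following cases, $Y=y_u$ in the witness world.

- *Both $K$ and $L$ are in $\vec W$.* Then $\vec w$ determines $Y$.
- *$K$ is set to $v\in C$, and $L\notin\vec W$.* Freezing $L$ forces $v=u$. Apply (∗).
- *$K$ is set to a state $k$, and $L\notin\vec W$.* Freezing $L$ forces $y(k)=y_u$ and $\rho(k)\le t$. The test that sets only $\vec X$ and $K$ forces $s_u\in E[k]$, so $\rho(k)\ge t$. Apply (∗).
- *$K\notin\vec W$.* Then $K$ can be frozen, so $s'\in E_t$ by (∗). Hence $y(s')=y_u$ and $\rho(s')\le t$. If $L\notin\vec W$, we are done. Otherwise, the test that sets only $\vec X$ and $L$ has $K=s_u$ and gives $Y=y_u$. Replacing $s_u$ by $s'$ preserves $y(K)$ and does not increase $\rho(K)$. By clauses 1 and 3, we still have $Y=y_u$.

So the table is realized.

For the lower bound, suppose that the 3-thrower table is realized with one new variable $N$, which $Y$ may ignore. Let $c$ be the actual value of $N$ in context $(0,1,1)$. Let $g(x)$ be the outcome when the inputs are $x$ and $N$ is set to $c$. Lemma 4.2, applied to this one context, shows that $g(x)=1$ whenever $x_2=1$.

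In context $(0,1,1)$, the contingency $X_2\gets0$ must not make $X_3$ a cause. The only way that a test can fail is that $g(0,0,1)=0$. But then, in context $(1,1,1)$, $X_2$ is a cause with contingency $X_1\gets0,N\gets c$. Changing $X_2$ gives $g(0,0,1)=0$, while every test has $X_2=1$, with $N$ either unset or equal to $c$. This contradicts the table. ∎

### 5.2 Using AC2(b′)

The last case in the construction above relies on tests that leave $L$ unset although $L\in\vec W$. The next theorem shows that, without such tests, no bounded number of variables is enough.

Let $A_1,\dots,A_m$ be nonempty sets of binary inputs, with $A_s\cap A_{s+1}=\emptyset$ for $s<m$. Consider the flat model in which $Y=1$ iff all the inputs in some $A_s$ are 1. For $s\le t$, let $u_{s,t}$ be the context in which exactly the inputs in $A_s\cup A_t$ are 1.

**Theorem 5.2:** *Suppose that a uniform extension of this model has $k$ new variables and that, for all $s\le t$, no input outside $A_s$ is a cause of $Y=1$ in $u_{s,t}$ using AC2(b′). Then $m\le2^k$.*

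**Proof:** We may discard new variables that come after $Y$ in the causal order. Let the rest be $N_1,\dots,N_k$, in order, and let $M_j$ be the model consisting of the inputs and $N_1,\dots,N_j$.

The *contexts of* an interval $[p,q]$ are the $u_{s,t}$ with $p\le s\le t\le q$. An intervention or witness is *$[p,q]$-valued* if each value that it gives to a new variable is that variable's actual value in some context of $[p,q]$. Inputs may be set arbitrarily. An event $\psi$ of $M_j$ *respects* $[p,q]$ if, in each context $u_{s,t}$ of $[p,q]$, no input outside $A_s$ has a $[p,q]$-valued triple satisfying AC2(a) and AC2(b′) for $\psi$. An event that respects an interval also respects its subintervals.

(†) *If $\psi$ respects $[p,q]$ and holds in a context $u_{s,t}$ of $[p,q]$, then it holds in all contexts of $[p,s]$.*

To prove (†), I first claim that $\psi$ stays true in $u_{s,t}$ when we flip any set of inputs outside $A_s$ and freeze any set of new variables. If not, take a counterexample with the fewest flips. It has at least one flip, and the remainder of the intervention is a witness for that input. So $\psi$ holds whenever all inputs in $A_s$ are 1. In particular, it holds in $u_{s',s}$ for $p\le s'\le s$. The same argument in $u_{s',s}$ shows that $\psi$ holds whenever all inputs in $A_{s'}$ are 1. This proves (†).

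I now prove the following by induction on $j$.

> Let $p\le r\le q$. Suppose that an event $\psi$ of $M_j$ respects $[p,q]$, holds in all contexts of $[p,q]$, and is falsified by an $[r,q]$-valued intervention that sets all the inputs. Then $r-p+1\le2^j$.

The theorem is the case $j=k$, $p=1$, $r=q=m$, where $\psi$ says that the equation for $Y$ gives 1. Setting all inputs to 0 falsifies this event.

Let $j=0$, and suppose that $r>p$. With no new variables, respecting $[p,q]$ means the following. If an input outside $A_s$ has the value that it has in a context $u_{s,t}$ of $[p,q]$, then flipping it never takes $\psi$ from true to false, whatever the other inputs are.

Start from $u_{p+1,p+1}$. Using $u_{p,p+1}$, we can turn off the inputs in $A_{p+1}$ one at a time. We can then turn on any inputs we like, using $u_{p,p}$ for those outside $A_p$ and $u_{p+1,p+1}$ for those in $A_p$. So $\psi$ is always true, a contradiction.

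Let $j>0$. Write $\psi_c$ for the event of $M_{j-1}$ obtained by substituting the value $c$ for $N_j$. Write $\psi_*$ for the event obtained by substituting the equation for $N_j$. Let $p'\in\{p,\dots,q+1\}$ be least such that no $[p',q]$-valued intervention that sets $N_j$ and all the inputs falsifies $\psi$. The value $q+1$ qualifies vacuously. It suffices to prove the following two inequalities and add them.

*First, $p'-p\le2^{j-1}$.* Assume that $p'>p$. Some $[p'-1,q]$-valued intervention sets $N_j$ to a value $c$ and falsifies $\psi$, so the rest of it falsifies $\psi_c$. The event $\psi_c$ respects $[p,q]$, since adding $N_j\gets c$ to a witness for $\psi_c$ gives a witness for $\psi$. (This step would fail for AC2(b).)

Moreover, $\psi_c$ holds in a context of $[p'-1,q]$ in which $N_j$ has actual value $c$. By (†), it holds in all contexts of $[p,p'-1]$. If it holds in all contexts of $[p,q]$, apply the induction hypothesis to $(p,p'-1,q)$. If not, it is falsified by setting inputs alone, and we apply the hypothesis to $(p,p'-1,p'-1)$.

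*Second, $r-p'+1\le2^{j-1}$.* Assume that $p'\le r$. The event $\psi_*$ holds in all contexts of $[p',q]$. It also respects $[p',q]$. Indeed, a $[p',q]$-valued witness for $\psi_*$ in such a context would be a witness for $\psi$, because the additional tests, which freeze $N_j$, pass by the choice of $p'$. Again by the choice of $p'$, the given intervention that falsifies $\psi$ does not set $N_j$. So it falsifies $\psi_*$. Apply the induction hypothesis to $(p',r,q)$. ∎

**Corollary 5.3:** *The least number of new variables that realizes the $n$-thrower table using AC2(b′) is $\lceil\log_2n\rceil$.*

**Proof:** The lower bound is Theorem 5.2 with $A_s=\{X_s\}$.

For the upper bound, put the inputs in order at the leaves of a binary tree of height $\lceil\log_2n\rceil$. The val of a leaf is its input. A node $\nu$ with left child $\alpha$ and right child $\beta$ gets one bit, with
$$b_\nu=\mathrm{val}(\beta)\land\neg\mathrm{val}(\alpha),\qquad \mathrm{val}(\nu)=\mathrm{val}(\alpha)\lor b_\nu .$$
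The bits of each height form one variable, and $Y$ is the val of the root.

Thus $\mathrm{val}(\nu)$ is $\mathrm{val}(\alpha)\lor\mathrm{val}(\beta)$ if its bit is unset, and $\mathrm{val}(\alpha)\lor c$ if its bit is set to $c$. So the extension is conservative. Also, under any intervention on the new variables, $Y$ is monotone in the inputs. Hence someone who does not throw is never a cause of $Y=1$.

Let $t$ be the first thrower, and suppose that a later thrower $i$ has a witness. Consider the path from the root to $i$. Wherever it turns right, the bit is unset, for otherwise $X_i$ could not affect $Y$. Therefore, in the witness world, all nodes on the path and all their left children have val 0.

Let $\nu$ be the node at which the paths to $t$ and $i$ separate. Consider the test that freezes the variable containing $b_\nu$, together with each unset variable containing the bit of a left turn above $\nu$. The bits at $\nu$ and at these left turns are 0 in this test. The frozen ones are 0 because $t$ is in the left subtree, and the set ones are 0 because they are 0 in the witness world.

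The left child of $\nu$ still has val 0, since nothing in its subtree has changed. At a right turn above $\nu$, the left subtree contains no actual thrower. Its frozen bits are therefore 0, and its val remains 0 by monotonicity. So the root has val 0, and the test fails.

Finally, some input is a cause, since the sufficient box of Lemma 4.2 must constrain an input. That input can only be $X_t$. ∎

**Corollary 5.4:** *For every even $n$, some table for a flat model with $n$ binary inputs can be realized with two new variables using AC2(b), but requires at least $n/32$ using AC2(b′). No realizable table for such a model requires more than $5n+8$.*

**Proof:** I use the standard random construction of cover-free families (see Kautz and Singleton 1964 for the notion). Choose $h=\lfloor(8/7)^{n/6}\rfloor$ independent, uniformly random subsets of a set of size $n/2$. One of them is contained in the union of two others, not necessarily distinct, with probability at most $(7/8)^{n/2}$. There are fewer than $h^3$ such events, so some choice avoids them all. We may take the sets to be nonempty; this is automatic if $h\ge2$.

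Put one copy of this family on each half of the inputs. List the sets as $A_1,\dots,A_{2h}$, alternating between the halves, so that consecutive sets are disjoint. The union $A_s\cup A_t$ contains no other set in the list. So the table $S(u_{s,t})=A_s$ is well defined, and it is explained by the rules "all inputs in $A_r$ are 1," in order.

Since $2h\ge(8/7)^{n/6}\ge2^{n/32}$, Theorems 5.1 and 5.2 give the first claim. The second follows from Theorem 4.1(d), since $|C|\le2^n$. ∎

## 6 Normality and the Modified Definition

Halpern (2016, Section 5) asks whether normality can solve a problem that no number of added variables can. Section 3.1 gives such a problem for uniform models, even though each of its contexts can be handled by variables alone. Add
$$SH=ST\land(F=0\lor\neg BT),\qquad BH=BT\land(F=1\lor\neg ST),\qquad BS=SH\lor BH.$$
Following Halpern and Hitchcock (2015), require the witness world to be at least as normal as the actual world. Take one world to be at least as normal as another iff they agree on $F$.

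In $u_0$, $ST$ is a cause, with contingency $BH\gets0$. Now consider a witness for $BT$, for $F$, or for their conjunction. Its world must have $F=0$ and $SH=BH=0$. Restoring the candidate cause leaves $SH=0$, and $BH$ is set to 0 or can be frozen at 0. So a test fails. The argument for $u_1$ is symmetric, and we get the desired verdicts in both contexts.

Halpern's (2015) modified definition also escapes the obstruction, at least for flat models. It requires $\vec w$ to be the actual value of $\vec W$ and drops AC2(b). Suppose only that each box $Q^u$ is sufficient for $Y=y_u$. Add one variable $N$ that copies the vector $x$ of inputs. Let $Y=F_Y(x)$, except that $Y=\sigma(y_v)$ if $N=v\in C$ and $x\notin Q^v$. This is a uniform extension.

In context $u\in C$, freezing $N$ shows that each input in $S(u)$ is a cause. Changing only inputs outside $S(u)$ leaves $Y=y_u$, whether or not $N$ is frozen. So the table is realized, with no condition relating different contexts.

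## 7 Conclusions

Adding variables gives a modeler a great deal of freedom, and Theorem 4.1 says exactly how much. If the mechanisms are the same in all contexts, the original and updated HP definitions can always be made to count more old variables as causes. They can be made to count fewer only in accordance with a fixed order of priority among sufficient conditions. So the claim that a better model would remove a family of counterexamples can be checked, and it is sometimes false.

The results also bear on whether AC2(b) is needed. It does not change which tables can be realized, but it reduces the number of new variables required in the worst case from linear to two.

The general constructions use variables with very large ranges, and I do not claim that they are natural models. The impossibility results and lower bounds apply to natural and unnatural models alike. I have not determined how many binary variables are needed, or which tables are realizable when the causes of several outcome variables are prescribed together.
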